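# One Shock Generically Smooths Interior Decision Rules in Strongly Concave Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies discounted stochastic dynamic programs with a compact state space, a smooth and strongly concave return function, interior optimal choices, and exogenous Markov shocks with a smooth density. The optimal decision rule of such a problem has one continuous derivative and need not have two. The paper proves that for almost every such problem, in the sense of prevalence, the rule is infinitely differentiable. A single shock suffices, whatever the number of endogenous state variables, and no stability condition is needed. It follows that the welfare loss of the best polynomial rule of thumb generically falls faster than every power of its degree. Without shocks, both conclusions fail on an open set of problems. The paper also proves smoothness, with no exceptional parameter values, for the one-sector growth model with isoelastic utility and truncated Gaussian autoregressive shocks.

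Keywords: rule of thumb, differentiability of the policy function, prevalence, stochastic optimal growth

JEL Classification Numbers: C61, C63

## 1. INTRODUCTION

This paper shows that optimal decision rules in smooth, strongly concave stochastic dynamic programs with interior solutions are, as a rule, infinitely differentiable. The question comes from Smith (1991), who solves such programs by choosing, through simulation, the best decision rule in a parametric family. Smith leaves two matters open. One is how the accuracy of a rule of thumb depends on its order. The other is when the optimal rule has a second derivative. The two are linked, since polynomials of increasing degree converge quickly only to a smooth target.

The best general result known to me is that the optimal rule is once continuously differentiable (Santos (1991), Santos and Vigo-Aguiar (1998)). Araujo (1991) shows that a second derivative can fail to exist. Higher derivatives are available near a stable steady state when shocks are small, or when noise with a smooth density enters every state variable directly.[1] Neither result covers the standard formulation, in which the agent picks next period's stocks exactly. Shocks then reach the stocks only through the unknown decision rule, and there are often fewer shocks than stocks.

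The main result, Proposition 2, covers this formulation. Take any problem with a compact state space, a smooth and strongly concave return, interior choices, and at least one exogenous shock with a smooth transition density. Add to the return a random, arbitrarily small, smooth holding cost that depends on one shock. With probability one, the optimal rule of the new problem is $C^\infty$. The result places no restriction on the number of stocks, the discount factor, or the stability of the optimal dynamics.

This gives a generic answer to Smith's first question. For the problems just described, the welfare loss from the best polynomial rule of degree $N$ is always $O(N^{-2})$, and no larger exponent is valid for all of them. For almost every problem, however, the loss is $O(N^{-k})$ for every $k$.

The proof has two parts. The first shows that the optimal rule is smooth if the optimal process forgets small changes in its initial state, even when it is observed at the resolution of those changes. The second shows that one shock generically causes such forgetting. The idea is that a long shock history contains more information than the terminal stocks can record. Some shock in the history is therefore poorly identified from the terminal stocks, and the response to that shock can hide the change in the initial state.

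Section 2 sets out the problem and the perturbation. Section 3 states the smoothness results. Section 4 draws the consequences for rules of thumb. Section 5 treats the stochastic growth model, and Section 6 concludes. The Appendix contains all proofs.

## 2. THE FRAMEWORK

### 2.1 The Problem

The agent solves

$$\max\; E_0\sum_{t=0}^\infty \beta^t\, r(x_t,x_{t+1},z_t)\quad\text{subject to}\quad x_{t+1}\in\Gamma(x_t,z_t), \tag{1}$$

given $(x_0,z_0)$, where $\beta\in(0,1)$. The endogenous state lies in $X\subset\mathbb R^p$ and the exogenous state in $Z\subset\mathbb R^\ell$, with $p,\ell\ge1$. Both sets are compact and convex, with nonempty interior. Let $S=X\times Z$. The shocks are Markov, with transition density $v(z'|z)$ with respect to Lebesgue measure on $Z$.

The correspondence $\Gamma:S\to X$ is continuous, with nonempty compact values. Its graph is $A$, and each section $A_z=\{(x,y):y\in\Gamma(x,z)\}$ is convex.

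**Assumption 1** $r$ is $C^\infty$ on a neighborhood of $A$, and $v$ is $C^\infty$ on a neighborhood of $Z\times Z$.

**Assumption 2** For some $\mu>0$, $r(x,y,z)+\frac\mu2|y|^2$ is concave on $A_z$ for every $z$.

The value function $V$ is then continuous, and concave in $x$. The optimal rule $w$ is unique and continuous (Stokey, Lucas, and Prescott (1989), Chapter 9). It satisfies

$$w(x,z)=\operatorname*{argmax}_{y\in\Gamma(x,z)}\ \big[r(x,y,z)+\beta W(y,z)\big],\qquad W(y,z)=\int V(y,z')\,v(z'|z)\,dz'. \tag{2}$$

**Assumption 3** For some $\varepsilon>0$, $\Gamma(x,z)$ contains the closed ball of radius $\varepsilon$ about $w(x,z)$ for every $(x,z)\in S$.

These assumptions allow $r$ and $\Gamma$ to be independent of $z$. They therefore include deterministic problems, and cannot by themselves yield a second derivative of $w$.

### 2.2 The Approach

Define the transition operator of the optimal process by

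$$Pf(x,z)=\int f(w(x,z'),z')\,v(z'|z)\,dz'.$$

For $\delta\in(0,1)$, let $\mathcal F_\delta$ be the set of functions $f:S\to[-1,1]$ with

$$|f(x,z)-f(x',z')|\le |x-x'|/\delta+|z-z'|.$$

Such functions can distinguish stocks that differ by $\delta$. Put

$$\gamma_m(\delta)=\sup\big\{|P^mf(x,z)-P^mf(x',z)|:\ f\in\mathcal F_\delta,\ |x-x'|\le\delta,\ z\in Z\big\}. \tag{3}$$

Thus $\gamma_m(\delta)$ measures how well a change of size $\delta$ in the stocks can be detected $m$ periods later by an observer who has resolution $\delta$ and does not see the intervening shocks.

**Definition 1** The problem is *forgetful* if there are integers $m(\delta)\ge1$ such that, as $\delta\to0$,

$$m(\delta)/\log(1/\delta)\to0\qquad\text{and}\qquad \gamma_{m(\delta)}(\delta)^{1/m(\delta)}\to0.$$

For example, it is enough that $\gamma_m(\delta)\to0$ for one fixed $m$. Paths driven by the same shocks are allowed to move apart.[2]

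### 2.3 The Perturbation

Consider the return functions

$$r(x,y,z)+a(z)\cdot y,\qquad a\in C^\infty(Z;\mathbb R^p). \tag{4}$$

The vector $-a(z)$ is a unit cost of holding stocks. The added term does not affect Assumptions 1 and 2.

The function $a$ is drawn at random and depends only on the first coordinate $z^1$ of the shock. Choose units so that $z^1$ ranges over $[0,1]$. For each $n\ge2$, divide $[0,1]$ into $2^n$ equal *cells*. Let $\psi_{nj}$ be a smooth function with values in $[0,1]$ that is supported inside cell $j$ and equals one there, except within $4^{-n}$ of the endpoints. These functions can be chosen with $k$th derivatives bounded by $C_k4^{nk}$. Fix $n_0\ge2$ and set

$$a(z)=\sum_{n\ge n_0}c_n\sum_{j=1}^{2^n}\theta_{nj}\,\psi_{nj}(z^1),\qquad c_n=2^{-n\lceil\sqrt n\,\rceil}, \tag{5}$$

where the $\theta_{nj}$ are independent and uniform on $[0,1]^p$. Every realization of $a$ is $C^\infty$. As $n_0\to\infty$, $a$ and each of its derivatives tend to zero, uniformly over realizations.

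## 3. SMOOTHNESS RESULTS

**Proposition 1** Under Assumptions 1-3, if the problem is forgetful, then $w$ and $V$ are $C^\infty$ on $S$.

Proof: See the Appendix.

The next proposition is the main result.

**Proposition 2** Let Assumptions 1 and 2 hold, and consider the problem with return (4), where $a$ is drawn from (5).

(a) With probability one, this problem either violates Assumption 3 or has a decision rule and a value function that are $C^\infty$ on $S$.

(b) If the original problem satisfies Assumption 3 and $n_0$ is large enough, then every realization satisfies Assumption 3. The decision rule is then $C^\infty$ with probability one.

Proof: See the Appendix.

Part (a) applies with $r+b(z)\cdot y$ in place of $r$, for any smooth $b$. Consider the set of functions $a$ for which the optimal rule is interior but not smooth. Every translate of this set has measure zero under the compactly supported law (5). The set is therefore *shy* in the sense of Hunt, Sauer, and Yorke (1992), and its complement is *prevalent*. This is the meaning of "almost every problem" in this paper. The statement holds separately for each $r$, $\Gamma$, $v$, and $\beta$.

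Proposition 2 does not identify the exceptional problems. The next result gives conditions for a particular model. For a shock history $\zeta=(z_1,\dots,z_m)$, define $y_m(x,\zeta)$ by $y_0=x$ and $y_t=w(y_{t-1},z_t)$. This map is $C^1$ by Lemma 1 of the Appendix.

**Proposition 3** Under Assumptions 1-3, either of the following conditions implies that $w$ is $C^\infty$ on $S$.

(a) There is an $m$ such that, for every $x$ and almost every $\zeta\in Z^m$, the range of $\partial y_m/\partial x$ is contained in the range of $\partial y_m/\partial\zeta$.

(b) $p=1$, the functions $r$ and $v$ in Assumption 1 are real analytic, and there is no $x$ for which $w(x,\cdot)$ is constant.

Proof: See the Appendix.

Condition (a) says that a small change in the shocks can reproduce the effect of a small change in the initial stocks. By (b), an analytic model with one stock can have a nonsmooth rule only if, at some level of the stock, the agent ignores the shock altogether.

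## 4. ACCURACY AND ORDER

Let $\mathcal H_N$ be the set of polynomial rules $h$ of degree at most $N$ in $(x,z)$ that satisfy $h(s)\in\Gamma(s)$ for all $s\in S$. Let $V^h$ be the value of following $h$ forever. The loss from the best rule of order $N$ is

$$\mathcal L_N=\inf_{h\in\mathcal H_N}\ \max_{s\in S}\ \big[V(s)-V^h(s)\big].$$

**Proposition 4**

(a) Under Assumptions 1-3, $\mathcal L_N=O(N^{-2-2\sigma})$ for some $\sigma>0$ that depends on the problem.

(b) If in addition $w$ is $C^\infty$, then $\mathcal L_N=O(N^{-k})$ for every $k$. This is the case for almost every problem satisfying Assumptions 1-3.

(c) Let $\beta,\sigma\in(0,1)$ and $X=\Gamma=[-3,3]$. Among smooth return functions $r(x,y)$ that do not depend on the shock, there is a nonempty $C^3$-open set on which Assumptions 1-3 hold, $w$ is not $C^{1+\sigma}$, and $\mathcal L_N$ is not $O(N^{-2-2\sigma})$.

Proof: See the Appendix.

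Part (c) shows that the shock is essential.[3] No small deterministic perturbation repairs these problems, whereas almost every small perturbation of the form (5) does.

Smith's asymptotic theory compares the simulation estimate with the best rule in a fixed family. Smoothness permits a comparison with the fully optimal rule. Fix $s_0$ and draw $n$ independent shock paths of length $T=\lceil\log n/\log(1/\beta)\rceil$. Let $\hat h$ be a global maximizer, over $\mathcal H_N$, of the sample average of $\sum_{t=0}^T\beta^tr(x_t,x_{t+1},z_t)$.

**Proposition 5** Let Assumptions 1-3 hold and let $w$ be $C^\infty$. Take any $\eta\in(0,1)$, and set $N=\lceil n^\kappa\rceil$ with $0<\kappa<\eta/(p+\ell)$. Then

$$E\big[V(s_0)-V^{\hat h}(s_0)\big]=O(n^{-1+\eta}).$$

Proof: See the Appendix.

For almost every problem, then, the unrestricted optimum can be approached at nearly the parametric rate $1/n$, using $O(n^\eta)$ coefficients. The exponent does not depend on the number of state variables, although the constant depends on the problem. The proposition concerns simulation error, and does not assert that hillclimbing finds $\hat h$.

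## 5. AN EXAMPLE

This section considers the growth model of Brock and Mirman (1972), with isoelastic utility, partial depreciation, and persistent shocks. Let

$$r(x,y,z)=u(F(x,z)-y),\qquad u'(c)=c^{-\chi},\qquad F(x,z)=e^zx^\alpha+(1-d)x,$$

where $\chi>0$, $\alpha\in(0,1)$, and $d\in(0,1]$. The shock is a Gaussian autoregression truncated to $Z=[-\bar z,\bar z]$. That is, $v(z'|z)$ is proportional on $Z$ to $\exp(-(z'-\rho z)^2/2\sigma_\epsilon^2)$, with $\bar z,\sigma_\epsilon>0$. Let

$$X=[\underline x,\bar x],\qquad \Gamma(x,z)=\{y\in X:\ F(x,z)-y\ge\underline c\}.$$

**Proposition 6** Fix any values of these parameters and of $\beta$. If $\bar x$ is large, $\underline x>0$ is small, and $\underline c>0$ is small given $\underline x$ and $\bar x$, then the bounds never bind and $w$ is $C^\infty$ on $S$.

Proof: See the Appendix.

No perturbation is needed, and the shocks need not be small. The rates in Propositions 4(b) and 5 therefore apply to this model at every level of risk aversion and volatility.

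## 6. CONCLUSION

Under the usual smoothness, concavity, and interiority assumptions, one continuously distributed shock generically makes the optimal decision rule infinitely differentiable. Polynomial rules of thumb then converge faster than any power of their order. The known nonsmooth examples can be robust among deterministic problems, but they are negligible among stochastic ones.

The results are asymptotic. A problem very close to one in Proposition 4(c) may require a high degree before fast convergence appears. The results also do not cover binding constraints, unbounded shocks, or shocks with finitely many values. Whether analytic models generically admit geometric convergence is left open.

## FOOTNOTES

1. See Jin and Judd (2002) for small shocks and Blume, Easley, and O'Hara (1982) for noise in every state variable. Harder and Peitz (2024) use noise of the latter kind to smooth the value of a fixed policy. Santos (1993) gives nonsmooth examples with cubic returns and studies generic differentiability of monotone deterministic rules.

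2. Definition 1 is a relative of the asymptotic strong Feller property of Hairer and Mattingly (2006). The proof of Proposition 3(a) offsets a change in the state by a change in the noise, an idea that goes back to Bismut (1981). The proof of Proposition 1 linearizes about a smoothed solution, in the spirit of Bony (1981).

3. That unstable dynamics can limit smoothness is familiar from Araujo (1991) and Montrucchio (1998). The example is included to establish the exponent and the robustness. Its return function is of the type introduced by Boldrin and Montrucchio (1986). The quadratic relation between decision errors and welfare losses is standard; see Santos (2000).

## APPENDIX

Throughout, $D$ denotes differentiation in the endogenous argument, $D^2r$ is the Hessian in $(x,y)$, and $\|\cdot\|$ is the supremum norm. The letter $C$ denotes constants that depend only on the problem and on a fixed order of differentiation $k$.

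The following classical facts are used. See Timan (1963) for (F2), Wilhelmsen (1974) for (F3), and Boucheron, Lugosi, and Massart (2013) for (F4) and (F5).

- **(F1)** (Interpolation.) On a convex body, $\|D^jU\|\le C(1+\|D^kU\|)^{(j-2)/(k-2)}$ for $2\le j\le k$, where $C$ depends on a bound for $\|D^2U\|$.
- **(F2)** (Jackson and Bernstein.) Let $j\ge1$ and $0<\sigma<1$. A $C^{j+\sigma}$ function on a convex body, extended to a cube by Whitney's theorem, is within $O(N^{-j-\sigma})$ of a polynomial of degree $N$. On an interval, this rate conversely implies $C^{j+\sigma}$ on compact subsets of the interior.
- **(F3)** (Markov.) A polynomial $h$ of degree $N$ on a convex body has Lipschitz constant at most $CN^2\|h\|$.
- **(F4)** (McDiarmid.) If a function of $J$ independent variables changes by at most $b$ when one variable changes, then it exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/Jb^2)$.
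- **(F5)** (Bernstein.) The average of $n$ i.i.d. variables bounded by $b$, with variance $s^2$, is within $C(s\sqrt{H/n}+bH/n)$ of its mean with probability at least $1-2e^{-H}$.

Let $L=\max(\mu,\sup_A|D^2r|)$ and $\Lambda=2L/\mu$. Let $Y$ be the convex body of points whose closed $\varepsilon/2$-ball lies in $X$. By Assumption 3, $\Gamma(x,z)\cap Y$ contains the $\varepsilon/2$-ball about $w(x,z)$. For $U$ defined on $Y\times Z$, define on all of $S$

$$\mathcal TU(x,z)=\int\max_{y\in\Gamma(x,z')\cap Y}\big[r(x,y,z')+\beta U(y,z')\big]\,v(z'|z)\,dz'.$$

Write $w_U(x,z')$ for the maximizer. Then $\mathcal TW=W$ and $\|\mathcal TU-W\|\le\beta\|U-W\|$.

Let $\mathcal U$ be the set of $U$ whose $y$-derivatives of all orders are continuous on $Y\times Z$ and which satisfy $D^2U\preceq\frac\mu2I$ and $\|U-W\|\le\mu\varepsilon^2/64$.

**Lemma 1** Let Assumptions 1-3 hold and let $U\in\mathcal U$.

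(a) $w_U$ is $C^\infty$ in $x$, with jointly continuous derivatives, and $|Dw_U|\le\Lambda$. Also $\mathcal TU\in\mathcal U$, and $-LI\preceq D^2\mathcal TU\preceq0$ on $S$.

(b) If $\|D^2U\|\le2L$ and $k\ge3$, then $\|D^k\mathcal TU\|\le C(1+\|D^kU\|)$.

(c) $-LI\preceq D^2W\preceq0$, and $D^2W$ is Hölder in $x$ with some exponent $\sigma_0\in(0,1)$. The exponent and the Hölder constant depend only on $\mu$, $X$, and bounds on the second and third $(x,y)$-derivatives of $r$. Moreover $w\in C^{1+\sigma_0}(S)$, $|Dw|\le\Lambda$, and

$$r_y(x,w,z)+\beta DW(w,z)=0,\qquad DW(x,z)=\int r_x(x,w(x,z'),z')\,v(z'|z)\,dz'. \tag{A1}$$

(d) With $R=W-U$,

$$\|D(W-\mathcal TU)\|\le C\|DR\|,\qquad \|W-\mathcal TU-\beta PR\|\le C\|DR\|^2.$$

**Proof of Lemma 1:**

(a) Strong concavity of the objective in (2) gives $\frac\mu2|w_U-w|^2\le2\|U-W\|$. Hence $|w_U-w|\le\varepsilon/4$, so $w_U$ is interior and solves $\Phi(x,w_U)=0$, where $\Phi=r_y+\beta DU$. Since $\Phi_y\preceq-\frac\mu2I$, the implicit function theorem gives the claims about $w_U$. The envelope theorem gives $D\mathcal TU=\int r_x(x,w_U,z')\,v\,dz'$. Differentiating again,

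$$-\xi'D^2\mathcal TU\,\xi=\int\min_\eta\big[-(\xi,\eta)'D^2r\,(\xi,\eta)-\beta\,\eta'D^2U\,\eta\big]\,v\,dz'. \tag{A2}$$

The Hessians on the right are evaluated at $y=w_U(x,z')$, and the minimizer is $\eta=Dw_U\,\xi$. The bracket is nonnegative by Assumption 2, and it is at most $L|\xi|^2$ at $\eta=0$. This proves (a).

(b) Let $b=(1+\|D^kU\|)^{1/(k-2)}$. By (F1), the derivatives of $\Phi$ of order $i$ are $O(b^{i-1})$ for $1\le i\le k-1$.

I claim that $\|D^jw_U\|\le Cb^{j-1}$ for $1\le j\le k-1$. This holds for $j=1$. Differentiating $\Phi(x,w_U)=0$ a total of $j$ times expresses $\Phi_yD^jw_U$ as a sum of terms. Each is a derivative of $\Phi$ of some order $i\ge2$, applied to $i$ derivatives of $(x,w_U)$ whose orders sum to $j$. By induction, each term is $O(b^{i-1}b^{j-i})$, which proves the claim. The same chain rule gives $\|D^{k-1}[r_x(x,w_U,z')]\|\le Cb^{k-2}$.

(c) The argument adapts the contraction idea of Montrucchio (1998). Mollify $W$ with a nonnegative kernel to obtain $U_0\in\mathcal U$. Let $U_n=\mathcal T^nU_0$, so that $U_n\to W$ uniformly. For $n\ge1$ put

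$$Q_n=\mu I-\beta D^2U_n,\qquad H=-D^2r-\mu\,\mathrm{diag}(0,I).$$

Then $H\succeq0$ and $\mu I\preceq Q_n\preceq(\mu+L)I$. Equation (A2) becomes

$$\xi'Q_{n+1}(x,z)\xi=\mu|\xi|^2+\beta\int\min_\eta\big[(\xi,\eta)'H(\xi,\eta)+\eta'Q_n\eta\big]\,v\,dz'.$$

Let $b_n$ be the least constant such that $Q_n(x',z)\preceq(1+b_n|x-x'|^{\sigma_0})Q_n(x,z)$ for all $x,x',z$. It is finite. Insert the minimizer for $x$ into the formula for $x'$. Since $w_{U_n}$ is $\Lambda$-Lipschitz,

$$Q_{n+1}(x',z)\preceq Q_{n+1}(x,z)+b_n\Lambda^{\sigma_0}|x-x'|^{\sigma_0}\big(Q_{n+1}(x,z)-\mu I\big)+C|x-x'|I.$$

Now $Q_{n+1}-\mu I\preceq\frac L{L+\mu}Q_{n+1}$, so $b_{n+1}\le\Lambda^{\sigma_0}\frac L{L+\mu}b_n+C$. Choose $\sigma_0$ so that the coefficient of $b_n$ is less than one. Then $\limsup b_n$ is bounded in terms of the stated quantities. The Hessians $D^2U_n$ are thus uniformly Hölder, and so they converge uniformly to $D^2W$.

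Equations (A1) are the first-order and envelope conditions. The first gives $|Dw|\le\Lambda$. The second then shows that every $z$-derivative of $DW$ is $C^1$, and that $D^2W$ is Lipschitz in $z$. Applying the implicit function theorem to the first equation gives $w\in C^{1+\sigma_0}(S)$.

(d) The two first-order conditions give $|w_U-w|\le\|DR\|/\mu$. The envelope formulas then give the first bound. The maximum with continuation $W$, less the maximum with continuation $U$, lies between $\beta R(w_U,z')$ and $\beta R(w,z')$. These numbers differ by at most $\|DR\|^2/\mu$. ∎

**Proof of Proposition 1:**

Fix $k\ge4$. Let $\Delta_e^k$ be the $k$th forward difference in $x$ with step $e$. Define

$$\omega(\delta)=\sup\{|\Delta^k_eW(x,z)|:\ |e|\le\delta,\ x,\,x+ke\in X,\ z\in Z\},\qquad q(\tau)=\sup_{\delta\le\tau}\frac{\omega(\delta)}{\delta^2}.$$

Lemma 1(c) gives $q(\tau)\le C\tau^{\sigma_0}$. For $\nu\in(0,1)$, let

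$$M_\nu=\sup_{\delta>0}\frac{\omega(\delta)}{\delta^2\max(\delta,\nu)^{k-3}}<\infty,\qquad \bar q(\tau)=M_\nu\max(\tau,\nu)^{k-3}.$$

Then $q\le\bar q$, and $\bar q(b\tau)\le b^{k-3}\bar q(\tau)$ for $b\ge1$. The aim is to bound $M_\nu$ uniformly in $\nu$. No constant below depends on $\nu$.

*Step 1: Splitting $W$.* Let $\phi$ be a smooth probability density supported in the unit ball. For $\tau\le\varepsilon/8k$ put

$$W_\tau(y,z)=\sum_{j=1}^k(-1)^{j+1}\binom kj\int W(y+j\tau e,z)\,\phi(e)\,de.$$

Wherever this is defined, $|W-W_\tau|\le\omega(\tau)$. Also $W_\tau=G_\tau*W$, where $G_\tau=\tau^{-p}G(\cdot/\tau)$ for a fixed smooth kernel $G$ supported in the ball of radius $k$. Convolutions commute, so

$$W_{\tau/2}-W_\tau=G_{\tau/2}*(W-W_\tau)-G_\tau*(W-W_{\tau/2}).$$

It follows that, on $Y\times Z$,

$$\|D^j(W_{\tau/2}-W_\tau)\|\le C\tau^{-j}\omega(\tau),\qquad 0\le j\le k. \tag{A3}$$

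Let $R=W-W_\tau$. Summing (A3) over the scales $2^{-i}\tau$ gives

$$\|R\|+\tau\|DR\|\le C\tau^2q(\tau),\qquad \|D^2R\|\le C\tau^{\sigma_0}. \tag{A4}$$

Summing it over the scales $2^i\tau\le\varepsilon/8k$, and using $\bar q(2^i\tau)\le2^{i(k-3)}\bar q(\tau)$, gives

$$\|D^kW_\tau\|\le C\big(1+\tau^{2-k}\bar q(\tau)\big). \tag{A5}$$

*Step 2: Iterating the Bellman operator.* Given a small $\delta$, take $m=m(\delta)$ from Definition 1. Set $\tau=B^m\delta$, where the constant $B\ge1$ is chosen below. Since $m=o(\log(1/\delta))$, we have $b^m\tau^{\sigma_0}\to0$ for every constant $b$. By (A4), for small $\delta$, $W_\tau\in\mathcal U$ and $\|D^2W_\tau\|\le2L$. Applying Lemma 1(a), (b), and (d) a total of $m+1$ times gives, on $S$,

$$W=\mathcal T^{m+1}W_\tau+\beta^{m+1}P^{m+1}R+\mathcal E,$$

where

$$\|D^k\mathcal T^{m+1}W_\tau\|\le C^m\big(1+\tau^{2-k}\bar q(\tau)\big),\qquad \|\mathcal E\|\le C^m\|DR\|^2\le C^m\tau^{2+\sigma_0}\bar q(\tau).$$

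By (A4), the Lipschitz bound on $w$, and the smoothness of $v$, the function $PR$ is $C\tau^2\bar q(\tau)$ times a member of $\mathcal F_\tau\subset\mathcal F_\delta$. A $k$th difference is a sum of $2^{k-1}$ signed first differences. Taking $k$th differences of the three terms therefore yields

$$\omega(\delta)\le C^m\delta^k\big(1+\tau^{2-k}\bar q(\tau)\big)+C\tau^2\bar q(\tau)\big(\gamma_m(\delta)+C^m\tau^{\sigma_0}\big).$$

*Step 3: Closing the estimate.* Use $\bar q(\tau)\le B^{m(k-3)}\bar q(\delta)$ to obtain

$$\frac{\omega(\delta)}{\delta^2}\le C^m\delta^{k-2}+\bar q(\delta)\Big[(C/B)^m+CB^{m(k-1)}\big(\gamma_m(\delta)+C^m\tau^{\sigma_0}\big)\Big].$$

The constant $C$ does not depend on $B$. Take $B=4C$. By Definition 1, the second term in the bracket tends to zero. There is thus a $\delta_0>0$, independent of $\nu$, such that

$$\omega(\delta)/\delta^2\le\delta^{k-3}+\bar q(\delta)/2\qquad\text{for }\delta\le\delta_0.$$

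For $\delta>\delta_0$, the ratio defining $M_\nu$ is bounded by a constant. Hence $M_\nu\le\max(1+M_\nu/2,\,C)$, and $M_\nu$ is bounded. Letting $\nu\to0$ gives $\omega(\delta)\le C\delta^{k-1}$.

By (A3), the derivatives of $W_\tau$ up to order $k-2$ now converge uniformly on $Y\times Z$ along dyadic $\tau$. Since $k$ is arbitrary, $W\in\mathcal U$. By Lemma 1(a), $w$ is $C^\infty$ in $x$. The second equation in (A1) shows that $DW$ is jointly $C^\infty$, and the first then shows the same for $w$. Finally, (2) gives the smoothness of $W$ and $V$. ∎

The proof of Proposition 2 requires a bound on the effect of $a$ on shadow prices. The bound must be in terms of the $L^1$ norm of the change in $a$. Write $W_a$ and $w_a$ for the solution with return (4).

**Lemma 2** Let $\mathcal A$ be a convex set of perturbations for which Assumptions 1-3 hold. Then, for $a,b\in\mathcal A$,

$$\|DW_a-DW_b\|\le C\int_Z|a-b|\,dz.$$

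**Proof of Lemma 2:**

Fix $z_0=z$ and $x_1=x$. The function $s\mapsto W_{a+s(b-a)}(x,z)$ is a maximum, over feasible plans, of affine functions of $s$. It is therefore convex, with subgradient

$$g_s(x)=E\sum_{t\ge1}\beta^{t-1}(b-a)(z_t)\cdot x_{t+1},$$

where $\{x_t\}$ is optimal for $a+s(b-a)$. Thus $W_b-W_a=\int_0^1g_s\,ds$, and it suffices to bound the Lipschitz constant of $g_s$.

Let $\{x_t\}$ and $\{x_t'\}$ be the optimal plans from $x$ and $x'$. Their average is feasible from $(x+x')/2$. Assumption 2 and the bound $D^2W\succeq-LI$ give

$$\frac\mu8\,E\sum_{t\ge1}\beta^{t-1}|x_{t+1}-x'_{t+1}|^2\le\frac L8|x-x'|^2.$$

By the Cauchy-Schwarz inequality, $\sum_{t\ge1}\beta^{t-1}E|x_t-x_t'|\le C|x-x'|$. Now $|x_{t+1}-x'_{t+1}|\le\Lambda|x_t-x_t'|$, and $x_t-x_t'$ is determined before $z_t$ is drawn. The conditional mean of $|(b-a)(z_t)|$ is at most $\|v\|\int|a-b|$. Hence $|g_s(x)-g_s(x')|\le C|x-x'|\int|a-b|$. ∎

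**Proof of Proposition 2:**

Replacing $a$ by $b$ changes the objective in (2) by at most $C\|a-b\|$. By strong concavity, $\|w_a-w_b\|^2\le C\|a-b\|$. This proves the first claim in (b).

The same bound reduces (a) to a uniform case. If a realization satisfies Assumption 3, then, once sufficiently many levels of (5) are fixed, Assumption 3 holds with a common $\varepsilon$ for all values of the remaining coefficients. Condition on those levels, and take a countable union over their number. We may then assume that Assumption 3 holds uniformly on the convex set of possible perturbations. By Proposition 1, it remains to prove forgetfulness with probability one.

Let $\delta_n=2^{-n}c_n$. Fix a large $n$ and a power of two $\delta\in(\delta_{n+1},\delta_n]$, so that $n^{3/2}\le\log_2(1/\delta)\le2n^{3/2}$. Set

$$J=2^n,\qquad K=2^{\lfloor n/(16p+8\ell)\rfloor},\qquad m=6p\lceil\sqrt n\,\rceil.$$

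Note that $K^{2p+\ell}\le J^{1/8}$. I will show that

$$\Pr\big(\gamma_m(\delta)>C^m/K\big)\le\pi_n,\qquad \pi_n=2^{Cn^{3/2}}\exp(-J^{1/4}/C). \tag{A6}$$

This suffices. There are $O(n^{3/2})$ values of $\delta$ for each $n$. By the Borel-Cantelli lemma, almost surely $\gamma_m(\delta)\le C^m/K$ for all small dyadic $\delta$. Moreover $CK^{-1/m}\to0$ and $m/\log(1/\delta)\to0$. The remaining scales are covered by the inequality $\gamma_m(\delta')\le2\gamma_m(\delta)$ for $\delta\le\delta'\le2\delta$.

The number $c_n/(K\delta)$ is an integer. We can therefore write $c_n\theta_{nj}=K\delta(i_j+u_j)$, where $i_j$ is an integer vector and $u_j$ is uniform on $[0,1]^p$ and independent of $i_j$. Condition on everything except $u=(u_1,\dots,u_J)$. The perturbation takes the form

$$a_u=a_0+b_u,\qquad b_u(z)=K\delta\sum_ju_j\psi_{nj}(z^1).$$

All estimates below are uniform in the conditioning. Write $E_u$ for the average over $u$, and $E_j$ for the average over $u_j$ alone.

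*Step 1: Freezing the continuation value.* Let $\bar W=E_uW_{a_u}$. By Lemma 2, changing one $u_j$ changes $DW_{a_u}$ by at most $CK\delta/J$. By (F4), at any given state,

$$\Pr\big(|DW_{a_u}-D\bar W|>\delta J^{-1/4}\big)\le2p\exp\big(-J^{1/2}/(CK^2)\big).$$

The gradients are uniformly Lipschitz on $S$. A union bound over a net of mesh $\delta J^{-1/4}$ shows that, outside an event of probability at most $\pi_n/2$,

$$\|DW_{a_u}-D\bar W\|\le C\delta J^{-1/4}. \tag{A7}$$

Define the frozen rule

$$\bar w(x,z,b)=\operatorname*{argmax}_{y\in\Gamma(x,z)}\ \big[r(x,y,z)+(a_0(z)+b)\cdot y+\beta\bar W(y,z)\big].$$

For $|b|\le\sqrt p\,K\delta$, strong concavity and Lemma 2 place it within $CK\delta$ of $w_{a_0}(x,z)$. For large $n$ it is therefore interior, satisfies its first-order condition, and is $\Lambda$-Lipschitz in $x$. It is also $\mu^{-1}$-Lipschitz in $b$.

Fix $z_0$ and $x,x'$ with $|x-x'|\le\delta$. Let $\Pi$ be the law of $\zeta=(z_1,\dots,z_m)$ given $z_0$. In this proof, $y_t$ denotes the frozen path

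$$y_0=x,\qquad y_t=\bar w(y_{t-1},z_t,b_u(z_t)),$$

and $y_t'$ denotes the frozen path from $x'$. These paths depend on $u_j$ only if $\zeta$ visits cell $j$. Under (A7), their endpoints lie within $C^m\delta J^{-1/4}$ of the endpoints of the true optimal paths. This changes $f\in\mathcal F_\delta$ by at most $C^m/K$. It is thus enough to bound

$$\Theta(u)=\sup_{f\in\mathcal F_\delta}\Big|\int\big[f(y_m,z_m)-f(y_m',z_m)\big]\,d\Pi\Big|.$$

*Step 2: Finding a shock that the endpoint does not reveal.* Partition $\mathbb R^p$ into cubes of side $\delta$. The *label* of $\zeta$ is the cube that contains $y_m$ when $u=0$. There are at most $C\delta^{-p}$ labels. For every $u$, both $y_m$ and $y_m'$ lie within $C^mK\delta$ of the label. Write $\Pi(B)$ for the probability of label $B$, and discard labels of probability zero.

Call a cell *common for $B$* if, conditional on label $B$, the history visits it with probability greater than $J^{-1/2}$. A history visits at most $m$ cells, so at most $mJ^{1/2}$ cells are common for $B$.

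Given the past, each shock falls in any specified cell with probability at most $C/J$. The probability that all $m$ shocks fall in cells common for the history's own label is therefore at most

$$C\delta^{-p}\big(CmJ^{-1/2}\big)^m\le C\,2^{2pn^{3/2}}(Cm)^m\,2^{-3pn^{3/2}}\le1/J.$$

Call $\zeta$ *good* if:

- its shocks lie in distinct cells;
- each shock lies where the corresponding $\psi_{nj}$ equals one; and
- at least one of these cells is not common for the label of $\zeta$.

Then $\Pi(\zeta\text{ is not good})\le Cm^2/J$. For good $\zeta$, let $j(\zeta)$ be the first visited cell that is not common. None of these definitions depends on $u$.

*Step 3: Averaging over that cell removes the initial difference.* I claim that for good $\zeta$, for $j=j(\zeta)$, and for every $f\in\mathcal F_\delta$,

$$|E_jf(y_m,z_m)-E_jf(y'_m,z_m)|\le C^m/K. \tag{A8}$$

Let $t$ be the date at which cell $j$ is visited. The states $y_{t-1}$ and $y'_{t-1}$ do not depend on $u_j$, and they differ by at most $C^m\delta$. Put $y^*=\bar w(y_{t-1},z_t,0)$ and

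$$e=r_y(y_{t-1},y^*,z_t)-r_y(y'_{t-1},y^*,z_t).$$

Then $e$ does not depend on $u_j$, and $|e|\le C^m\delta$.

The choice $y=\bar w(y_{t-1},z_t,K\delta u_j)$ lies within $CK\delta$ of $y^*$. For large $n$, both $y$ and $y^*$ are feasible at $(y'_{t-1},z_t)$. Substitute $y$ into the first-order condition for $\bar w(y'_{t-1},z_t,K\delta u_j+e)$. The residual is

$$r_y(y'_{t-1},y,z_t)-r_y(y_{t-1},y,z_t)+e.$$

This is a mixed second difference of $r_y$, so its size is at most $C|y_{t-1}-y'_{t-1}|\,|y-y^*|\le C^mK\delta^2$. By strong concavity, the two choices differ by at most $C^mK\delta^2$.

After date $t$, both paths follow the same $\Lambda$-Lipschitz maps, which do not involve $u_j$. Hence $y'_m$ evaluated at $u_j+e/(K\delta)$ is within $C^mK\delta^2$ of $y_m$ evaluated at $u_j$, provided both arguments lie in $[0,1]^p$. The translation moves a fraction at most $C^m/K$ of the cube outside it. The left side of (A8) is therefore at most $C^m(K\delta+1/K)$. Since $K\delta\le1/K$, the claim follows.

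*Step 4: The shocks perform this average.* The agent faces one realization of $u$, so the average $E_{j(\zeta)}$ must now be removed. Partition $\mathbb R^p\times\mathbb R^\ell$ into boxes with sides $\delta/K$ in the stocks and $1/K$ in the shocks. Each $f\in\mathcal F_\delta$ varies by at most $C/K$ on a box. For a given label $B$, and over all $u$, the point $(y_m,z_m)$ can reach at most $C^mK^{2p+\ell}\le C^mJ^{1/8}$ boxes.

For a box $Q$ and a good history $\zeta$, put

$$\xi_Q(\zeta)=\mathbf 1_Q(y_m,z_m)-E_{j(\zeta)}\mathbf 1_Q(y_m,z_m).$$

Suppose that a second good history $\tilde\zeta$ does not visit cell $j(\zeta)$. Then $\xi_Q(\tilde\zeta)$ does not depend on $u_{j(\zeta)}$, and so $E_u[\xi_Q(\zeta)\xi_Q(\tilde\zeta)]=0$. Since $|\xi_Q|\le1$ and $j(\zeta)$ is not common,

$$E_u\Big(\int_{\text{good, label }B}\xi_Q\,d\Pi\Big)^2\le J^{-1/2}\,\Pi(B)^2.$$

Approximate $f$ by a function that is constant on boxes and bounded by one. Take square roots in the last display, and sum over labels and reachable boxes. The result is

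$$E_u\sup_{f\in\mathcal F_\delta}\Big|\int_{\text{good}}\big[f(y_m,z_m)-E_{j(\zeta)}f(y_m,z_m)\big]\,d\Pi\Big|\le\frac CK+C^mJ^{1/8-1/4}\le\frac{C^m}K.$$

The same bound holds for $y_m'$. Together with (A8) and the bound on histories that are not good, this gives $E_u\Theta\le C^m/K$.

*Step 5: Uniformity over initial states.* Changing $u_j$ affects only histories that visit cell $j$, so it changes $\Theta$ by at most $Cm/J$. By (F4),

$$\Pr\big(\Theta>E_u\Theta+J^{-1/4}\big)\le\exp\big(-J^{1/2}/(Cm^2)\big).$$

The function $\Theta$ is Lipschitz in $(x,x')$ with constant $C^m/\delta$, and in $z_0$ with constant $C$. Take a union bound over a net of admissible triples $(x,x',z_0)$ with mesh $\delta/K$. This net has at most $2^{Cn^{3/2}}$ points. Outside an event of probability $\pi_n/2$, we obtain $\Theta\le C^m/K$ for all triples. With Step 1, this proves (A6). ∎

**Proof of Proposition 3:**

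(a) It suffices to show that $\gamma_m(\delta)\to0$. Take any sequences $\delta_i\to0$, $f_i\in\mathcal F_{\delta_i}$, initial shocks, and states with $|x_i-x_i'|\le\delta_i$. Pass to a subsequence along which $x_i\to x$ and $(x_i'-x_i)/\delta_i\to e$.

For a vector field $b$ on $Z^m$, define

$$R_b(\zeta)=\Big|\frac{\partial y_m}{\partial\zeta}(x,\zeta)\,b(\zeta)-\frac{\partial y_m}{\partial x}(x,\zeta)\,e\Big|.$$

By hypothesis, the pseudoinverse provides a measurable $b$ with $R_b=0$ almost everywhere. Both derivatives are bounded. Given $\eta>0$, truncation and $L^1$ approximation therefore give a smooth $b$, compactly supported in the interior of $Z^m$, with $\int R_b\,d\zeta<\eta$. Since $y_m$ is $C^1$,

$$|y_m(x_i',\zeta)-y_m(x_i,\zeta+\delta_ib(\zeta))|\le\delta_i\big(R_b(\zeta)+o(1)\big),$$

uniformly in $\zeta$.

For large $i$, the map $\zeta\mapsto\zeta+\delta_ib(\zeta)$ is a diffeomorphism of $Z^m$, and it tends to the identity in $C^1$. It changes $z_m$ by $o(1)$ and changes the law of $\zeta$ by $o(1)$ in total variation. The difference in (3) is thus at most $C\eta+o(1)$. Since $\eta$ is arbitrary, (a) follows.

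(b) Fix $x$ and let $\Phi(y,z)=r_y(x,y,z)+\beta DW(y,z)$. By (A1), $\Phi$ is analytic in $z$, and each of its $z$-derivatives is $C^1$ in $(y,z)$. Suppose that $Z_0=\{z:w_z(x,z)=0\}$ has positive measure.

If a $C^1$ function vanishes almost everywhere on $Z_0$, then so does its gradient. On $Z_0$, the gradient of $z\mapsto(\partial_z^j\Phi)(w(x,z),z)$ involves only $z$-derivatives of $\Phi$, because $w_z=0$ there. Start from $\Phi(w(x,z),z)=0$ and use induction. All $z$-derivatives of $\Phi$ then vanish at $(w(x,z),z)$ for almost every $z\in Z_0$. Pick one such point $z^*$, and put $y^*=w(x,z^*)$.

Consider the set of $z\in Z$ at which $w(x,z)=y^*$ and all derivatives of $\Phi(y^*,\cdot)$ vanish. It is nonempty and closed. Near any of its points, $\Phi(y^*,\cdot)=0$ by analyticity, and $y^*$ is feasible by Assumption 3. So $y^*$ is optimal there, and the set is relatively open. It must equal $Z$, contrary to hypothesis. Thus $Z_0$ is null, and (a) applies with $m=1$. ∎

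**Proof of Proposition 4:**

For a feasible rule $h$, the loss $V-V^h$ is the expected discounted sum, along the path generated by $h$, of $V(s)-r(x,h(s),z)-\beta W(h(s),z)$. By (A1), this quantity lies between $\frac\mu2|h(s)-w(s)|^2$ and $L|h(s)-w(s)|^2$. Hence

$$\frac\mu2\|h-w\|^2\le\|V-V^h\|\le\frac L{1-\beta}\|h-w\|^2. \tag{A9}$$

Every polynomial within $\varepsilon$ of $w$ is feasible. Parts (a) and (b) now follow from (F2), Lemma 1(c), and Proposition 2.

For (c), choose $\lambda>1$ with $\beta\lambda^2<1<\beta\lambda^{2+\sigma}$, and choose $M>\beta/(1-\beta\lambda^2)$. Let $\phi$ be smooth, convex, and even, vanishing exactly on $[-1,1]$, with $\beta\phi(2)>9M\lambda^2/2$. Put

$$r^0(x,y)=-\tfrac12x^2+\tfrac\beta2y^2-\tfrac M2(y-\lambda x)^2-\phi(x).$$

The choice of $M$ makes the Hessian negative definite. The first two terms telescope, so $V(x)=-x^2/2-H(x)$, where

$$H(x)=\min\sum_{t\ge0}\beta^t\Big[\tfrac M2(x_{t+1}-\lambda x_t)^2+\phi(x_t)\Big],\qquad x_0=x.$$

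The optimal choice minimizes $\frac M2(y-\lambda x)^2+\beta H(y)$. Since $H(0)=0$ and $H\ge\phi$, comparison with $y=0$ gives $|w|<2$. Assumptions 1-3 therefore hold for $r^0$, and uniformly for all return functions $C^3$-close to it.

For $x\ne0$ we have $H(x)>0$, since $\lambda^tx$ eventually leaves $[-1,1]$. For small $x\ne0$, follow $x_t=\lambda^tx$ until the last date $t$ with $|x_t|\le1$, and then move to zero. This shows that

$$H(x)\le C\beta^t\le C(\beta\lambda^2)^tx^2=o(x^2).$$

It follows that $w(0)=0$ and $w'(0)=\lambda$, and that $V''$ is not constant on any interval about zero. Choose such an interval $I\subset[-1,1]$, closed and symmetric, and a number $\lambda_1>1$ with $\beta\lambda_1^{2+\sigma}>1$ and $w'>\lambda_1$ on $I$.

Suppose that $r^i\to r^0$ in $C^3$ and that each optimal rule $w_i$ is $C^{1+\sigma}$ on $I$. By Lemma 1(c), $V_i\to V$ in $C^2$ and $w_i\to w$ in $C^1$. For large $i$, therefore, $w_i'>\lambda_1$ on $I$ and $w_i(I)\supset I$. Differentiating (A1) gives

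$$w_i'=\frac{-r^i_{xy}}{r^i_{yy}+\beta V_i''(w_i)},\qquad V_i''=r^i_{xx}+r^i_{xy}w_i'.$$

In particular, the $\sigma$-Hölder seminorm $b_i$ of $V_i''$ on $I$ is finite. The third derivatives of $r^i$ tend to zero on $I\times X$. For $x,x'\in I$, the last display thus gives

$$V_i''(x)-V_i''(x')=\beta w_i'(x)w_i'(x')\big[V_i''(w_i(x))-V_i''(w_i(x'))\big]+o(1)|x-x'|.$$

Apply this to the preimages of any two points of $I$. The result is $\beta\lambda_1^{2+\sigma}b_i\le b_i+o(1)$, so $b_i\to0$. Then $V''$ is constant on $I$, a contradiction.

Thus the optimal rule fails to be $C^{1+\sigma}$ on $I$ throughout a neighborhood of $r^0$. The claim about $\mathcal L_N$ follows from (A9) and the converse in (F2). ∎

**Proof of Proposition 5:**

Let $\mathcal L(h)=V(s_0)-V^h(s_0)$. Let $g_h$ be the realized return under $w$ less the realized return under $h$, both summed through date $T$ on the same shocks. Then $|g_h|\le C$ and $|Eg_h-\mathcal L(h)|\le C/n$.

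The average of the two plans is feasible and has value at most $V(s_0)$. By Assumption 2,

$$\frac\mu8\,E\sum_t\beta^t|x^h_{t+1}-x^w_{t+1}|^2\le\frac{\mathcal L(h)}2.$$

Since $r$ is Lipschitz, $Eg_h^2\le C\mathcal L(h)$.

By (F3), $|g_h-g_{h'}|\le(CN^2)^{T+1}\|h-h'\|$ on $\mathcal H_N$. This set is compact and lies in a ball of fixed radius in a space of dimension at most $CN^{p+\ell}$. It therefore has a finite subset, of logarithmic cardinality at most $H=CN^{p+\ell}(\log n)^2$, that approximates every $g_h$ uniformly within $1/n$.

Apply (F5) and a union bound, and let $\bar g_h$ be the sample average. With probability at least $1-1/n$,

$$|\bar g_h-\mathcal L(h)|\le\tfrac12\mathcal L(h)+CH/n\qquad\text{for all }h\in\mathcal H_N.$$

Since $\hat h$ minimizes $\bar g_h$ and losses are bounded, $E\mathcal L(\hat h)\le3\mathcal L_N+CH/n$. Proposition 4(b) gives $\mathcal L_N=O(1/n)$, and the choice of $\kappa$ gives $H=O(n^\eta)$. ∎

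**Proof of Proposition 6:**

Choose $\bar x$ with $F(\bar x,\bar z)<\bar x$, so that the upper bound never binds. Let $g(z)=F(\underline x,z)-\underline x$, which is positive for small $\underline x$. Take $\underline c<\frac12\min g$. Then $\Gamma(x,z)=[\underline x,\,F(x,z)-\underline c]$, and $A_z$ is convex.

Assumption 1 holds with analytic $r$ and $v$. The quadratic form of $D^2r$ is $u''(F_x\xi-\eta)^2+u'F_{xx}\xi^2$. It is negative definite on the compact set $A$, which gives Assumption 2.

Extra output can always be consumed. The right derivative of $V(\cdot,z')$ at $\underline x$ is therefore at least $u'(g(z'))F_x(\underline x,z')$. If $w(x,z)=\underline x$, optimality requires

$$u'(g(z))\ge\beta\min_{z'}u'(g(z'))F_x(\underline x,z').$$

As $\underline x\to0$, the ratios $g(z')/g(z)$ stay bounded while $F_x\to\infty$. The inequality thus fails for small $\underline x$.

Next, $V$ is bounded independently of $\underline c$, because remaining at $\underline x$ is feasible. If the consumption floor binds, then $w\ge\underline x+\frac12\min g$. By concavity, the left derivative of $W$ at $w$ is then bounded above independently of $\underline c$. Optimality requires $u'(\underline c)$ to be at most $\beta$ times this derivative, which fails for small $\underline c$. Continuity and compactness now give Assumption 3.

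Finally, suppose that $w(x,\cdot)\equiv y$ for some $x$. By (A1),

$$u'(F(x,z)-y)=\beta\int_ZV_x(y,z')\,v(z'|z)\,dz'\qquad\text{for }z\in Z.$$

Define $v(\cdot|z)$ for every real $z$ by the same truncated Gaussian formula. Both sides are then analytic on $(-\bar z,\infty)$, so they agree there. As $z\to\infty$, the left side tends to zero. The right side is at least $\beta\min V_x$, which is positive because $V_x=u'F_x$. This is a contradiction, and Proposition 3(b) applies. ∎

## REFERENCES

Araujo, A., 1991, The once but not twice differentiability of the policy function, Econometrica 59, 1383-1393.

Bismut, J.-M., 1981, Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 56, 469-505.

Blume, L., D. Easley, and M. O'Hara, 1982, Characterization of optimal plans for stochastic dynamic programs, Journal of Economic Theory 28, 221-234.

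Boldrin, M. and L. Montrucchio, 1986, On the indeterminacy of capital accumulation paths, Journal of Economic Theory 40, 26-39.

Bony, J.-M., 1981, Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, Annales Scientifiques de l'École Normale Supérieure 14, 209-246.

Boucheron, S., G. Lugosi, and P. Massart, 2013, Concentration inequalities (Oxford University Press, Oxford).

Brock, W. A. and L. J. Mirman, 1972, Optimal economic growth and uncertainty: the discounted case, Journal of Economic Theory 4, 479-513.

Hairer, M. and J. C. Mattingly, 2006, Ergodicity of the 2D Navier-Stokes equations with degenerate stochastic forcing, Annals of Mathematics 164, 993-1032.

Harder, H. and S. Peitz, 2024, On the continuity and smoothness of the value function in reinforcement learning and optimal control, arXiv:2403.14432.

Hunt, B. R., T. Sauer, and J. A. Yorke, 1992, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bulletin of the American Mathematical Society 27, 217-238.

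Jin, H. and K. L. Judd, 2002, Perturbation methods for general dynamic stochastic models, manuscript (Stanford University).

Montrucchio, L., 1998, Thompson metric, contraction property and differentiability of policy functions, Journal of Economic Behavior and Organization 33, 449-466.

Santos, M. S., 1991, Smoothness of the policy function in discrete time economic models, Econometrica 59, 1365-1382.

Santos, M. S., 1993, On high-order differentiability of the policy function, Economic Theory 3, 565-570.

Santos, M. S., 2000, Accuracy of numerical solutions using the Euler equation residuals, Econometrica 68, 1377-1402.

Santos, M. S. and J. Vigo-Aguiar, 1998, Analysis of a numerical dynamic programming algorithm applied to economic models, Econometrica 66, 409-426.

Smith, Jr., A. A., 1991, Solving stochastic dynamic programming problems using rules of thumb, Queen's Economics Department Working Paper No. 816.

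Stokey, N. L. and R. E. Lucas, Jr. (with E. C. Prescott), 1989, Recursive methods in economic dynamics (Harvard University Press, Cambridge, MA).

Timan, A. F., 1963, Theory of approximation of functions of a real variable (Pergamon Press, Oxford).

Wilhelmsen, D. R., 1974, A Markov inequality in several dimensions, Journal of Approximation Theory 11, 216-220.
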